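# The Partner Units Problem: With Three or More Partners, Beating the Trivial Approximation Ratio Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every solution of a partner units instance with $n$ elements uses between $n/(2\cdot\mathrm{UCAP})$ and $n$ units, and is therefore within a factor $2\cdot\mathrm{UCAP}$ of the minimum. We prove that guaranteeing any smaller constant factor is NP-hard for all fixed $\mathrm{UCAP}\ge1$ and $\mathrm{IUCAP}\ge3$. This holds on connected inputs where one unit per element is a valid solution. If $(\mathrm{UCAP},\mathrm{IUCAP})\ne(1,3)$, it is even NP-hard to distinguish inputs on which all units can be filled completely from inputs on which no two elements can share a unit. For the same parameters, the QuickPup heuristic without a unit limit has worst-case ratio exactly $2\cdot\mathrm{UCAP}$. For $\mathrm{IUCAP}\le2$, in contrast, greedy merging turns any solution into a 4-approximation.

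## 1 Introduction

In the partner units problem (PUP, Falkner et al., 2010), indicators and sensors have to be distributed over communication units. A unit takes at most UCAP elements of each type and may be connected to at most IUCAP other units. Elements that exchange data must sit on the same unit or on connected units. The problem comes from railway safety and is a standard benchmark for declarative solvers (see Dodaro et al., 2016). Units are hardware, so one wants to use few of them.

Aschinger et al. (2011) showed that minimizing the number of units is NP-hard in general, and identified a tractable case with IUCAP = 2. Teppan and Friedrich (2013) extended hardness to fixed UCAP and fixed IUCAP ≥ 3. These reductions start from bin packing, produce disconnected input graphs, and establish no constant-factor gap. Teppan (2017) proved NP-completeness of the variant without a bound on the number of units. That result concerns finding a first solution, and does not say how far a known solution can be improved.

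Experiments suggest that improvement is easy. QuickPup first builds a solution using fresh units freely and then merges units greedily. In the tests of Teppan and Friedrich (2013), it reached the minimum on all solvable instances but one, where it used one extra unit. One may therefore hope that this method, or a better one, has a good worst-case guarantee. We know of no earlier answer to this question.

We obtain the following results, where $n$ is the number of elements.

1. For all fixed UCAP ≥ 1 and IUCAP ≥ 3, every constant ratio below the trivial ratio $2\cdot\mathrm{UCAP}$ is NP-hard to guarantee. This holds for connected inputs with a known solution, even if the algorithm may use units of any larger constant capacity.
2. If also $(\mathrm{UCAP},\mathrm{IUCAP})\ne(1,3)$, the gap is the largest possible. It is NP-hard to distinguish a minimum of $n/(2\cdot\mathrm{UCAP})$ units from a minimum of $n$ units.
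3. For the parameters in item 2, QuickPup without a unit limit can return $2\cdot\mathrm{UCAP}$ times the minimum. For IUCAP ≤ 2, exhaustive greedy merging guarantees the ratio 4 for every UCAP.

Several earlier ideas are related to the proof. Simulating labelled edges by rigid gadgets goes back to Frucht (1939). Hardness of folding a graph onto a smaller one is known for fixed-point-free involutions (Lubiw, 1981) and for coverings and related maps (see Chalopin and Paulusma, 2011). A PUP solution is much less constrained than a covering, since it may contract edges and identify neighbours, and our gadgets have to rule this out. Our partially defined attributes resemble the unspecified entries that make state reduction of automata hard (Pfleeger, 1973).

Section 2 proves the lower bounds, Section 3 treats QuickPup, and Section 4 concludes.

## 2 Approximability of the PUP

We write $c$ for UCAP and $d$ for IUCAP.

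**Definition 1.** An *input graph* $G$ is a bipartite graph whose two sides are the indicators and the sensors. Let $f$ map its $n$ elements onto a set of units. Two distinct units are *partners*, or have a *connection*, if an edge joins an element of one to an element of the other. The map $f$ is a *$(c,d)$-solution* if every unit holds at most $c$ indicators and at most $c$ sensors and has at most $d$ partners. The least number of units in such a solution is $\mathrm{opt}_{c,d}(G)$.

Every solution has between $n/(2c)$ and $n$ units. If $G$ has maximum degree $d$, one unit per element is a solution.

Throughout this section $d\ge3$ and $C\ge c\ge1$ are integers, and $K=2C$. A *placement* of a graph is a map onto units in which every unit has at most $K$ elements and at most $d$ partners. Every $(C,d)$-solution is a placement, and the restriction of a placement to a subgraph is a placement.

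We first construct *links*, which no placement can noticeably compress. From links we build *cells*. Two cells can overlap only by lying exactly on top of each other. Finally we wire cells together so that any such overlap yields a satisfying assignment of a given formula.

### Links

We use the bipartite pairing model. Each of $N$ black and $N$ white vertices has $d$ points. A uniformly random bijection between black and white points defines a $d$-regular multigraph $L^*$. For fixed $d$ and $g$, the probability that $L^*$ has no cycle of length at most $g$, and in particular no parallel edges, tends to a positive constant (Wormald, 1999; McKay et al., 2004).

**Lemma 1.** For all sufficiently large $N$, some $L^*$ has the following properties.

- **(L1)** It has no cycle of length at most $8(d+1)$.
- **(L2)** At least four edges leave every vertex set $X$ with $2\le|X|\le2N-2$.
- **(L3)** For every edge $uv$ and every placement of $L^*-uv$, each unit with more than one element consists of one of $u,v$ and one of its neighbours in $L^*-uv$.

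More precisely, if $2N\ge(\gamma K^d)^{72}$, then the probability that (L1) holds while (L2) or (L3) fails is $O(N^{-1/8})$. Here $\gamma$ and the implied constant depend only on $d$.

*Proof.* It suffices to prove the probability bound. Assume (L1).

*Property (L2).* Let $X$ violate (L2), with $a$ black and $b$ white vertices. Then $d|a-b|\le3$, so $|a-b|\le1$. If $a\le5$, then $X$ induces a forest and is left by at least $(d-2)|X|+2\ge4$ edges. The same applies to the complement. Hence $6\le a\le N-6$.

For a fixed $X$, its black points are paired with a uniformly random set of $da$ white points. This set must differ from the set of white points of $X$ in at most three points. That has probability at most
$$(dN+1)^3\Big/\binom{dN}{da}\le(dN+1)^3\Big/\binom Na^3 .$$
For each $a$ there are at most $3N\binom Na^2$ choices of $X$. The total probability is at most $3N^2(dN+1)^3/\binom N6=O(1/N)$.

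*Property (L3).* Consider a placement of $L=L^*-uv$, and call a unit *crowded* if it has more than one element. Let $P$ be a connected component of the partner graph restricted to crowded units. Let $X$ be the set of elements on $P$, and let $Y$ be the set of their neighbours outside $X$. Each element of $Y$ is alone on its unit. Let $\Gamma$ be the graph on $X\cup Y$ formed by the edges of $L$ that meet $X$. Define:

- $s=|X|$, $t=|Y|$, $p=|P|\le s/2$, and $z=|X\cap\{u,v\}|$;
- $e$, the number of edges of $\Gamma$, and $e'$, the number of those between $X$ and $Y$;
- $h$, the number of connections meeting $P$, and $h'$, the number of those with exactly one end in $P$.

Counting degrees and using the connectivity of $P$ gives
$$t\le h'\le e',\qquad 2e=ds-z+e',\qquad 2h\le dp+h',\qquad h\ge h'+p-1.\tag{1}$$
In particular,
$$t\le(d-2)p+2.\tag{2}$$

Suppose first that $s\le8$. By (L1), $\Gamma$ is a forest, and if $z=2$ it remains one after adding $uv$. Thus $e\le s+t-1$, and $e\le s+t-2$ if $z=2$. By (1), $t\ge(d-2)s+2$ if $z\ne1$, and $t\ge(d-2)s+1$ if $z=1$. Comparison with (2) leaves only $z=1$, $d=3$, $s=2$, $p=1$, $t=3$. Then $2e=5+e'$, $e\le4$ and $e'\ge3$ force $e-e'=1$. So the two elements of $X$ are adjacent, as (L3) requires.

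It remains to bound the probability that $L^*$ contains any such $\Gamma$ with $s\ge9$. Put $\nu=2N$ and $\mu=p+t$. By (1), $h\ge\mu-1$. Fix $s$ and the numbers $p,t,h,e$, each of which is at most $ds$. We count the possible graphs $\Gamma$.

1. The set $X\cup Y$ and its partition into $\mu$ unnamed units can be chosen in at most $(2\nu)^{s+t}/\mu!\le(2\nu)^{s+t}(3/\mu)^\mu$ ways. This determines $X$.
2. The connections can be chosen in at most $\binom{\mu^2}{h}\le(6\mu)^h$ ways. Here we use that $h\ge\mu/2$, unless $\mu=1$ and $h=0$.
3. Each element of $X$ has at most $d$ neighbours, all among the at most $(d+1)K$ elements on its own unit and its partners. This leaves at most $((d+1)K+1)^{ds}$ choices.

A given set of $e$ edges occurs with probability at most
$$\frac{d^{2e}}{dN(dN-1)\cdots(dN-e+1)}\le\frac{d^{2e}}{(dN/3)^e}=(6d/\nu)^e.$$
Also $\mu^{h-\mu}\le\nu^{h-\mu+1}$. In the product of these bounds, the exponent of $\nu$ is, by (1),
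$$s-p+1+h-e\;\le\;2-\tfrac12(d-2)(s-p)\;\le\;2-s/4.$$
The other factors, including the number of choices of $p,t,h,e$, amount to at most $(\gamma K^d)^s$ for some $\gamma$ depending only on $d$. The probability is therefore at most
$$\sum_{s\ge9}(\gamma K^d)^s\,\nu^{2-s/4}\le\sum_{s\ge9}\nu^{2-17s/72}=O(\nu^{-1/8}).\qquad\square$$

**Definition 2.** A *link* is a graph $L=L^*-uv$, where $L^*$ satisfies (L1)–(L3) and its *size* $|L|=2N$ is a multiple of 4. Its *ends* are $u$ and $v$. In a placement $f$ of a graph containing $L$, the *footprint* of $L$ is the set of units $W=f(L)$.

A link is connected by (L2). By (L3), a placement merely contracts at most two disjoint edges of it, so $|L|-2\le|W|\le|L|$. By (L1), the other edges give pairwise distinct connections.

A unit holding a contracted edge thus has at least $2d-3\ge d$ partners in $W$. A unit holding a single vertex of $L$ has $d$ partners in $W$, or at least $d-1$ if that vertex is an end. This gives the following fact.

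> **(F)** Each unit of a footprint $W$ has at most one partner outside $W$, and at most two connections leave $W$. If two do, then $f$ is injective on $L$, and one of them starts at each of $f(u)$ and $f(v)$.

**Lemma 2.** The footprints of two links are equal or disjoint. If they are equal, the links have the same size.

*Proof.* Let $L_1,L_2$ have footprints $W_1,W_2$. If $W_1=W_2$, the sizes differ by at most 2. Being multiples of 4, they agree.

Suppose the footprints meet and $W_1\not\subseteq W_2$. Let $X$ be the set of vertices of $L_1$ placed in $W_2$. The edges of $L_1$ leaving $X$ give distinct connections leaving $W_2$, so there are at most two. By (L2), $X$ or its complement is a single vertex $x$. This vertex has degree exactly 2 in $L_1$, so it is an end.

By (F), the two connections start at different units of $W_2$. Hence $X$ is the complement of $\{x\}$, and the end $x$ lies outside $W_2$. Also by (F), both ends of $L_2$ lie in $W_1$, and $|W_2|=|L_2|$.

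If $W_2\not\subseteq W_1$ held too, the symmetric argument would put an end of $L_2$ outside $W_1$. So $W_2=W_1\setminus\{f(x)\}$. Then $|L_1|-3\le|L_2|\le|L_1|-1$, which is impossible for multiples of 4. $\square$

### Cells

Let $r=d+17$. Define a graph $Q$ with black vertices $a_i$ and white vertices $b_i$ for $i\in\mathbb Z_{dr}$. Its edges are $a_ib_{i+j}$ for $0\le j<d$, except that $a_ib_i$ is omitted when $d$ divides $i$.

The $r$ black and $r$ white vertices of degree $d-1$ are *pins*, and the other vertices are *inner*. No two pins are adjacent. The inner vertices induce a connected graph, because an inner $a_i$ is adjacent to $b_i$ and to the next inner white vertex, which is $b_{i+1}$ or $b_{i+2}$.

**Definition 3.** Fix one link for each edge of $Q$, all of different sizes. Replace each edge by its link, joining the black endpoint of the edge to the white end of the link and vice versa. A *cell* is a copy of the resulting graph. Its vertices that come from $Q$ are *joints*, and the *position* of a joint is its vertex of $Q$.

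A cell is connected and bipartite. Its pins have degree $d-1$, and all its other vertices have degree $d$.

Consider a placement $f$ of a graph containing disjoint cells. A unit is *plain* if it lies in no footprint of a link of these cells. Two cells are *stacked*, written $Z\sim Z'$, if all their corresponding links have equal footprints. This is an equivalence relation.

**Lemma 3.**

- **(a)** Every inner joint is on a plain unit, and so is every pin if $d\ge4$. If a pin is not on a plain unit, then it and all its neighbours are placed in the footprints of the links at that pin.
- **(b)** A plain unit holding a joint has at most one plain partner.
- **(c)** If a link of $Z$ and a link of $Z'$ have the same footprint, then $Z\sim Z'$.
- **(d)** Joints sharing a plain unit have the same position, and their cells are stacked.
- **(e)** If corresponding pins of stacked cells are both on plain units, they share a unit.

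*Proof.* By Lemma 2, the links at a joint have pairwise disjoint footprints.

(a) Let a joint $y$ be placed in a footprint $W$. Each link at $y$ with a footprint other than $W$ gives $f(y)$ a different partner outside $W$. By (F), $y$ has only two links, so it is a pin and $d=3$. One of the two links has footprint $W$. The footprint of the other contains the only partner of $f(y)$ outside $W$. The claim follows.

(b) The unit has a partner in the footprint of each of the at least $d-1$ links at the joint.

For the same reason, the links at two joints $x,y$ sharing a plain unit have at most $d$ footprints in total. If $x$ is inner, every footprint at $y$ is therefore a footprint at $x$. By Lemma 2, the two positions then share at least two edges of $Q$, so they coincide. If both joints are pins, they have a common footprint because $2(d-1)>d$. Their positions then share an edge of $Q$, so again they coincide. We record this.

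> (∗) Joints sharing a plain unit have the same position and a common footprint. If they are inner, all corresponding links at them have equal footprints.

(c) By Lemma 2, both links come from the same edge of $Q$. Let $W$ be their footprint. Let $x,y$ be their joints in $Z$, with $x$ inner, and let $x',y'$ be the corresponding joints in $Z'$.

Suppose $f(x)\ne f(x')$. By (F), these two plain units are the only units outside $W$ connected to $W$. By (∗), $y$ is on neither of them, so $f(y)\in W$. Another link at $y$ then connects $W$ to a non-plain unit outside $W$, a contradiction.

Hence $f(x)=f(x')$. By (∗), equality of footprints passes to all links at $x$ and $x'$. The inner vertices of $Q$ are connected and meet every edge, so it passes to all links.

(d) This follows from (∗) and (c).

(e) Let $y,y'$ be the pins. Take a link at $y$, with footprint $W$ and other joint $x$, which is inner. The plain units $f(x),f(y),f(y')$ are all connected to $W$. By (∗), the first differs from the other two. So (F) gives $f(y)=f(y')$. $\square$

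We combine cells in two ways. A *wire* is an edge between two pins. A *hub* is a new black vertex adjacent to $d$ white pins: the pins $\mathit{down}_1,\dots,\mathit{down}_{d-2}$ of a *parent* cell and the pin $\mathit{up}$ of each of two *child* cells. Different pin names always denote different positions.

**Lemma 4.** In (c) and (d), assume that the two children of each hub concerned are not stacked.

- **(a)** If the pins of a wire have different positions, or their cells are not stacked, then they are on distinct plain units.
- **(b)** Let pin $\alpha$ of $Z$ be wired to pin $\beta\ne\alpha$ of $Y$, and pin $\alpha$ of $Z'$ to pin $\beta'\ne\alpha$ of $Y'$. If $Z\sim Z'$, then $\beta=\beta'$ and $Y\sim Y'$.
- **(c)** The pins of a hub are on $d$ distinct plain units. These are the partners of the hub's unit, which is plain and holds no joint.
- **(d)** Two hubs share a unit if their parents are stacked, or if a child of one is stacked with a child of the other. If they share a unit, their parents are stacked and each child of one is stacked with a child of the other.

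*Proof.* (a) By Lemmas 2 and 3(c), the footprints at one pin are disjoint from those at the other. Suppose one pin is not on a plain unit. By Lemma 3(a), the second pin lies in a footprint at the first. It is thus not on a plain unit either, so it also lies in one of its own footprints, a contradiction. The units are distinct by Lemma 3(d).

(b) By (a) and Lemma 3(e), the two pins $\alpha$ share a plain unit. Its only plain partner holds both other pins. Apply Lemma 3(d).

(c) As in (a), the footprints at different pins of the hub are disjoint. Suppose one pin is not on a plain unit. By Lemma 3(a), the hub lies in a footprint at that pin, and so the other $d-1\ge2$ pins must be on plain units. These are distinct by Lemma 3(d), which contradicts (F).

So all $d$ pins are on plain units, which are distinct by Lemma 3(d). By Lemma 3(b), the hub is on none of them. Its unit therefore has $d$ plain partners. It is plain by (F) and holds no joint by Lemma 3(b).

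(d) Under either hypothesis, Lemma 3(e) puts a pin of each hub on a common unit. The only plain partner of that unit holds both hubs. Conversely, if the hubs share a unit, their pins occupy the same $d$ units, and Lemma 3(d) applies. $\square$

### The reduction

We reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). A formula $\varphi$ consists of $m$ clauses, each a triple of distinct variables. It is *satisfiable* if some assignment makes exactly one variable of every clause true.

Write $(j,i)$ for the occurrence at place $i\in\{1,2,3\}$ of clause $j$. List the occurrences of each variable in some order, and write $(j,i)\to(j',i')$ for consecutive ones.

For $k\in\mathbb Z_{2c}$, let $A_k=\{k\}$ if $c=1$, and $A_k=\{k,k+1\}$ if $c\ge2$. For any distinct $\ell,\ell'\in\mathbb Z_{2c}$, some $A_k$ contains $\ell$ but not $\ell'$. For $c\ge2$, one of $A_{\ell-1}$ and $A_\ell$ does.

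The graph $G_\varphi$ has $2c$ *layers*, indexed by $\ell\in\mathbb Z_{2c}$. It is built in five steps.

1. **Trees.** For each $k\in\mathbb Z_{2c}$ and each clause $j$, layer $\ell$ contains a tree $T(\ell,k,j)$ of seven cells and three hubs. The *root* has two children, the *branches* numbered 0 and 1. Branch $b$ has two children, the *leaves* numbered $2b$ and $2b+1$. The tree is *active* if $\ell\in A_k$ and *passive* otherwise.

2. **Chain wires.** Order the trees of each layer lexicographically by $(k,j)$. Wire the black pin $\mathit{next}$ of each root to the white pin $\mathit{prev}$ of the following root.

3. **Attribute wires.** An *attribute* has one black pin, and one white pin for each possible value. A cell is given a value by wiring these two of its own pins. There are four attributes.
   - Every cell gets a *kind*: first root of its layer, other root, branch, or leaf.
   - Each branch and leaf of an active tree gets its number as its *active number*.
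   - Each branch and leaf of a passive tree gets its number as its *passive number*.
   - Leaf 0 of each tree gets a *mode*, active or passive according to its tree.

   In all other cases the attribute is left unset.

4. **Variable wires.** For all $\ell,k$ and each $(j,i)\to(j',i')$, wire the black pin $\mathit{out}_i$ of a leaf of $T(\ell,k,j)$ to the white pin $\mathit{in}_{i'}$ of a leaf of $T(\ell,k,j')$. In passive trees, use leaves $i$ and $i'$. In active trees, use leaf 0 of both.

5. **Cross wires.** If $c=1$, wire the pins $\mathit{prev}$ of the two first roots. If $c\ge2$, then for each $k$ divide the layers into the pairs $\{k,k+1\},\{k+2,k+3\},\dots$. For such a pair $\{\ell,\ell+1\}$, the trees $T(\ell,k,j)$ and $T(\ell+1,k,j)$ are both active or both passive, so they have the same unused pins. Wire each unused pin to its counterpart.

We have named 8 black and $d+17$ white pin positions, so $r$ is large enough. Black vertices are indicators in even layers and sensors in odd layers, and conversely for white vertices.

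No pin is used twice. Each layer is connected, and cross wires join consecutive layers. Hence $G_\varphi$ is a connected input graph of maximum degree $d$. It is $d$-regular if $c\ge2$. Let $n$ be its number of elements.

**Lemma 5.** If $\varphi$ is satisfiable, then $\mathrm{opt}_{c,d}(G_\varphi)=n/(2c)$.

*Proof.* Let $i(j)\in\{1,2,3\}$ be the place of the true variable in clause $j$. As units, take the vertices of a template layer as it stands after step 1.

Map each passive tree identically to the corresponding template tree. Map each active tree for clause $j$ by the tree symmetry that sends leaf $x$ to leaf $x\oplus i(j)$, where $\oplus$ is bitwise exclusive or. Every unit receives one element from each layer, all of the same colour. It thus holds $c$ indicators and $c$ sensors.

Edges within cells and at hubs give the same connections in every layer, and so do chain wires. Cross wires lie within units.

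No attribute receives two different values in one template cell. This is clear for kinds and passive numbers. It holds for active numbers because all active trees for a clause use the same symmetry. It holds for modes because $i(j)\ne0$.

For $(j,i)\to(j',i')$, the passive variable wires join template leaves $i$ and $i'$, and the active ones join template leaves $i(j)$ and $i(j')$. Both occurrences belong to one variable, so $i(j)=i$ if and only if $i(j')=i'$. The two connections therefore coincide or have no unit in common. No other variable wire uses these units.

So each template pin gains at most one partner beyond its $d-1$ links, and every unit has at most $d$ partners. $\square$

Now fix any placement of $G_\varphi$. By Lemma 4(b), stacked cells cannot have different values of an attribute. In particular, the children of a hub are never stacked, so Lemma 4(c) and (d) apply to all hubs.

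**Lemma 6.** If two different cells are stacked, then $\varphi$ is satisfiable.

*Proof.* The two cells have the same kind. They are not in the same tree, since they would then have different numbers. By Lemma 4(d), applied at most twice, the roots of their trees are stacked.

Say these are the $a$-th root of layer $\ell$ and the $b$-th root of layer $\ell'$, with $a\le b$. Following the pins $\mathit{prev}$ with Lemma 4(b), we find that the first root of layer $\ell$ is stacked with root $b-a+1$ of layer $\ell'$. Their kinds agree, so $a=b$, and hence $\ell\ne\ell'$. Following the pins $\mathit{next}$, we find that all corresponding roots of the two layers are stacked.

Choose $k$ with $\ell\in A_k$ and $\ell'\notin A_k$. For each clause $j$, two applications of Lemma 4(d) show that leaf 0 of $T(\ell,k,j)$ is stacked with a leaf of $T(\ell',k,j)$. The passive numbers make this leaf unique. Call its number $i(j)$. The modes give $i(j)\ne0$.

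For $(j,i)\to(j',i')$, apply Lemma 4(b) to the variable wires of the two layers, once with $\alpha=\mathit{out}_i$ and once with $\alpha=\mathit{in}_{i'}$. This shows that $i(j)=i$ if and only if $i(j')=i'$. So the occurrences $(j,i(j))$ include either all or none of the occurrences of each variable. Setting exactly the included variables to true satisfies $\varphi$. $\square$

**Lemma 7.** Suppose no two different cells are stacked. If all links have size at least $M$, the placement has at least $(1-4/M)n$ units. If $(c,d)\ne(1,3)$, it has $n$ units.

*Proof.* By Lemmas 2 and 3(c), all footprints are pairwise disjoint. Let $\lambda\le n/M$ be the number of links. There are at most $\lambda$ joints and at most $\lambda$ hubs, and each link $L$ occupies at least $|L|-2$ units. So there are at least $n-4\lambda$ units.

Let $(c,d)\ne(1,3)$. Then every joint is on a plain unit. For $d\ge4$ this is Lemma 3(a). For $c\ge2$, every pin belongs to a wire or a hub, so Lemma 4(a) or (c) applies.

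By Lemma 3(d), different joints are on different units. By Lemma 4(c), hubs are on plain units without joints. Different hubs have different parents, so by Lemma 4(d) they are on different units. Finally, two connections leave each footprint, one to each joint of its link. By (F), the placement is injective on every link. Hence it is injective on $G_\varphi$. $\square$

**Theorem 1.** Fix $d\ge3$, $C\ge c\ge1$ and $\varepsilon>0$. From a positive 1-in-3 formula $\varphi$ with $m$ clauses, one can compute in polynomial time a connected input graph $G_\varphi$ with maximum degree $d$ and $n=O(m)$ elements such that:

- if $\varphi$ is satisfiable, then $\mathrm{opt}_{c,d}(G_\varphi)=n/(2c)$;
- if $\varphi$ is unsatisfiable and $(c,d)\ne(1,3)$, then $\mathrm{opt}_{C,d}(G_\varphi)=n$;
- if $\varphi$ is unsatisfiable and $(c,d)=(1,3)$, then $\mathrm{opt}_{C,d}(G_\varphi)\ge(1-\varepsilon)n$.

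*Proof.* By Lemma 1, choose links of pairwise different sizes, all at least $4/\varepsilon$. The cell depends only on $d$, $C$ and $\varepsilon$. It is a fixed finite graph, so the reduction is deterministic. The graph $G_\varphi$ has $4c^2m$ trees of constant size. The three claims follow from Lemmas 5–7. $\square$

Thus, for $(c,d)\ne(1,3)$, saving even one unit is NP-hard on inputs where all units could be full.

**Corollary 1.** Fix $c\ge1$, $d\ge3$ and $\rho<2c$. Unless P = NP, no polynomial-time algorithm finds a solution with at most $\rho\cdot\mathrm{opt}_{c,d}(G)$ units for every connected input graph $G$ of maximum degree $d$. This holds even if it may return a $(C,d)$-solution for a fixed $C\ge c$. Under the Exponential Time Hypothesis, no algorithm does so in time $2^{o(n)}$.

*Proof.* Choose $\varepsilon$ with $\rho<2c(1-\varepsilon)$. On $G_\varphi$, such an algorithm returns fewer than $(1-\varepsilon)n$ units exactly when $\varphi$ is satisfiable. The last claim follows from $n=O(m)$, the linear size of the standard reduction from 3-SAT to positive 1-in-3-SAT, and the sparsification lemma (Impagliazzo et al., 2001). $\square$

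**Corollary 2.** Fix $d\ge3$ and let UCAP be part of the input. There is a $\delta>0$ such that, unless NP ⊆ BPP, no polynomial-time algorithm achieves the ratio $n^\delta$ on connected input graphs of maximum degree $d$.

*Proof.* Take $c=C=m\ge2$. The number of different links depends only on $d$, and Lemma 1 allows sizes polynomial in $m$. For each size, sample pairings until (L1) holds. This can be tested in polynomial time and takes $O(1)$ trials in expectation.

With probability $1-o(1)$, all the samples also satisfy (L2) and (L3). Lemmas 5–7 then give a gap of $2m$. Since $n\le m^a$ for a constant $a$ depending only on $d$, we may take $\delta=1/a$. $\square$

## 3 QuickPup: The Worst Case of Greedy Merging

We consider QuickPup as run in the experiments of Teppan and Friedrich (2013), with no limit on the number of units. Its procedure *Assign* tries a fresh unit first for every element. Its procedure *Minimize* then merges pairs of units whenever the result is again a solution.

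**Theorem 2.** Let $d\ge3$, $c\ge1$ and $(c,d)\ne(1,3)$. There are arbitrarily large connected input graphs on which QuickPup returns exactly $2c$ times the minimum number of units, for every start indicator and every merging order.

*Proof.* Take $G_\varphi$ for a satisfiable $\varphi$. By Lemma 5, the minimum is $n/(2c)$. As the maximum degree is $d$, a fresh unit never violates a constraint. So *Assign* returns $n$ units without backtracking.

A successful merge would give a solution with exactly $n-1$ units. By Lemma 7, two different cells would be stacked in it. Then two disjoint links would share a footprint, which saves more than one unit. So *Minimize* merges nothing. $\square$

For the benchmark parameters UCAP = 2 and IUCAP = 4, the worst-case overhead is therefore exactly 300%, against at most 5% in those experiments. The next result shows that a ratio growing with UCAP requires at least three partners.

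**Theorem 3.** Let $d\le2$ and $c\ge1$. A $(c,d)$-solution in which no two units can be merged has at most $4\cdot\mathrm{opt}_{c,d}(G)$ units.

*Proof.* We arrange the $w$ units in cyclic sequences. If $d=2$, each cycle of the partner graph is one sequence. All its paths, including isolated units, are concatenated into one more. If $d\le1$, each pair of partners is one sequence, and the isolated units form one more. At most one sequence has length 1.

Merging two consecutive units of a sequence respects the bound $d$. Since they cannot be merged, they hold at least $c+1$ elements together. Summing over all units in sequences of length at least 2, each taken with its successor, gives $(w-1)(c+1)\le2n$. Thus $w-1<4\cdot n/(2c)\le4\cdot\mathrm{opt}_{c,d}(G)$. $\square$

## 4 Conclusions

For all fixed UCAP ≥ 1 and IUCAP ≥ 3, the best constant ratio obtainable in polynomial time from a given solution is exactly $2\cdot\mathrm{UCAP}$, unless P = NP. Every solution already achieves it, so no efficient replacement of QuickPup's merging step has a better constant guarantee. For IUCAP ≤ 2, exhaustive merging guarantees the ratio 4.

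Our links are very large and nearly random, unlike railway layouts. An explanation of QuickPup's good results in practice must therefore use the structure of practical inputs, and planar input graphs are a natural next case. We also leave open whether the $\varepsilon$ in Theorem 1 can be removed for UCAP = 1 and IUCAP = 3, and what the best exponent in Corollary 2 is.
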